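\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{asm}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{ex}{Example}
\newcommand{\eps}{\varepsilon}
\newcommand{\V}{\mathbb{V}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\G}{\mathrm{G}}

\begin{document}
\title{The Exact Impact Exponent of Bounded Cooperative Stealthy Attacks on Consensus Networks under Weight Switching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how far a stealthy attacker can move each agent of a second-order consensus network whose link weights are switched as well as possible. The defender may vary every weight within a fixed positive interval, and observes the positions of some uncompromised agents with accuracy $\eps$. The attacker knows the whole switching schedule. It injects bounded false initial data and arbitrary bounded signals at any number of agents, and it may perturb every weight by a fixed, sufficiently small amount $\eta>0$. For attacks on the consensus equilibrium over a fixed horizon, we prove that the smallest worst-case displacement of agent $i$ has exact order $\eps^{\theta_i}$ as $\eps\to0$. The exponent $\theta_i$ is computed from the graph by a polynomial-time steepest-path algorithm. It is positive exactly when the other misbehaving agents do not separate $i$ from the monitored agents. For each small $\eps$, one public periodic schedule attains this order for all agents and all placements of monitored and misbehaving agents. Secret random schedules gain at most a polylogarithmic factor against an attacker who measures the states. The upper bound also holds for $\eta=0$, and it then remains sharp on trees with one monitored agent.
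\end{abstract}

\section{Introduction}
\IEEEPARstart{V}{ehicle} formations, sensor networks and power systems coordinate through consensus protocols, and their operators usually measure only a few agents. An attacker who controls other agents can shape its signals so that they cancel at the sensors. The zero-dynamics attack (ZDA) is the standard example.

For a fixed topology the limits of detection are well understood \cite{SH,PBB,PDB,WLSS,PMS}. Detecting every attack signal requires disjoint paths from the misbehaving agents to distinct sensors, and hence at least as many sensors as misbehaving agents. Nguyen et al.~\cite{NTM} studied the damage that is possible below an alarm threshold. For first-order agents with suitable local gains and one attacked vertex of unknown location, they showed that the damage is bounded exactly when the monitors form a dominating set.

The defender can also change the dynamics. Teixeira et al.~\cite{T12} characterized changes that reveal a ZDA, and topology switching was proposed for this purpose in \cite{MAZ} and developed further in \cite{BJ}. The moving target defense of Griffioen et al.~\cite{GWS} draws the changes at random and keeps them secret. Tsukamoto et al.~\cite{TIH} let the attacker know the topology, and cast the design for sampled systems as a rank-constrained optimization problem.

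Our starting point is the work of Mao, Jafarnejadsani, Zhao, Akyol and Hovakimyan \cite{Mao}. They asked what an attacker who is aware of the switching can do, and which defense is optimal against it. They introduced an intermittent ZDA and a ZDA that cooperates with a topology attack, and gave conditions under which one or two monitored agents detect these attacks, whatever the number of misbehaving agents. Their attack signals are exponentials that are paused and resumed. This restriction matters: with arbitrary signals, two misbehaving neighbors of a single monitored agent can be invisible under every schedule with a positive dwell time (Example~\ref{ex:dwell}). For arbitrary signals the question is therefore quantitative. How small can switching make the undetected damage?

We answer this question for bounded attacks on the consensus equilibrium over a fixed horizon, as the alarm threshold $\eps$ on the monitored positions tends to zero. The defender may switch every weight within a positive interval, and the attacker may corrupt every weight by at most a small constant $\eta$. The contributions are as follows.
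\begin{itemize}
\item For every connected graph and every sufficiently small $\eta>0$, the least worst-case displacement of agent $i$ is $\eps^{\theta_i}$ up to constant factors, with an explicit exponent $\theta_i$. The same holds for $\eta=0$ on trees with one monitored agent (Theorem~\ref{thm:main}).
\item One periodic schedule attains this order. It depends on $\eps$, but not on the location or number of the misbehaving agents, and it can be published (Theorem~\ref{thm:def}). With a single monitored agent, it confines every agent that the other misbehaving agents do not cut off.
\item For $\eta>0$, an attacker who measures the states and never learns the schedule attains $\eps^{\theta_i}$ up to a polylogarithmic factor, with high probability (Theorem~\ref{thm:att}). Secrecy therefore cannot improve the exponent.
\item Over all networks with $n$ agents, at most $f$ of them misbehaving, the smallest positive exponent is the reciprocal of the largest product of at most $f$ positive integers with sum at most $n$ (Proposition~\ref{prop:exp}).
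\end{itemize}

Several of our tools have known origins. The steepest-path algorithm adapts the one used for Richman games \cite{LLPSU} and Lipschitz extension on graphs \cite{KRSS}. The defense rests on the principle that a rough coefficient cannot be cancelled by a more regular signal, as in the deterministic Norris lemma \cite{HP}. The cooperative attack obtains a slow force from a product of fast oscillations, as in vibrational control \cite{Meerkov}.

Sections II and III give the model and define the exponents. Section IV constructs the attacks, and Section V constructs the defense. Section VI states the optimality theorem. Section VII contains examples and a comparison with earlier work, and Section VIII concludes. The proofs are in the appendices.

\section{Preliminaries}
\subsection{Notation}
The network is a connected undirected graph $\G=(\V,\E)$ with $\V=\{1,\dots,n\}$ and $n\ge2$. We write $i\sim j$ for neighbors. The horizon is $T\ge1$, and $\|\cdot\|$ is the essential supremum norm on $[0,T]$. The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on the fixed data of the problem, but never on $\eps$, the schedule or the attack.

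\subsection{Control Protocol}
Fix $0<\underline a<\bar a$. A \emph{schedule} $a$ assigns to each link a measurable weight $a_{ij}=a_{ji}:[0,\infty)\to[\underline a,\bar a]$. As in \cite{Mao}, agent $i$ has position $x_i$ and follows
\begin{equation}\label{eq:nom}
\ddot x_i=-\dot x_i+\sum_{j\sim i}a_{ij}(t)(x_j-x_i).
\end{equation}
The agents reach \emph{consensus} if $x_i-x_j\to0$ and $\dot x_i\to0$ for all $i,j$.

\section{Problem Formulation}
Let $\K\subseteq\V$ be the set of misbehaving agents, and call the other agents \emph{normal}. A misbehaving agent can forge its own output. We therefore let $\M$ be the set of monitored agents that are normal, so that $\M\cap\K=\emptyset$.

\subsection{System Description}
The attack-free network rests at a consensus position, which we take to be $0$. Under attack,
\begin{equation}\label{eq:sys}
\ddot x_i+\dot x_i=\sum_{j\sim i}\big(a_{ij}(t)+\Delta_{ij}(t)\big)(x_j-x_i)+g_i(t),\qquad i\in\V,
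\end{equation}
where $g_i=0$ for $i\notin\K$ and $\Delta_{ij}=\Delta_{ji}$.

\begin{asm}\label{asm:att}
The attacker
\begin{enumerate}
\item knows the network, $\M$, $\eps$ and the entire schedule, including its future;
\item chooses false initial data with $|x_i(0)|\le1$ and $|\dot x_i(0)|\le1$;
\item chooses measurable signals $g_k$, $k\in\K$, with $\|g_k\|\le1$;
\item chooses measurable weight corruptions with $\|\Delta_{ij}\|\le\eta$.
\end{enumerate}
\end{asm}

\begin{asm}
The defender
\begin{enumerate}
\item chooses the schedule, without knowing $\K$ or the timing of the attack;
\item raises an alarm when $|x_m(t)|>\eps$ for some $m\in\M$.
\end{enumerate}
\end{asm}

\begin{definition}
An attack is \emph{$\eps$-stealthy} if it obeys the bounds of Assumption~\ref{asm:att} and $\|x_m\|\le\eps$ for all $m\in\M$. The \emph{impact} $\Gamma_i(a,\eps)$ is the supremum of $\|x_i\|$ over all $\eps$-stealthy attacks on the schedule $a$.
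\end{definition}

Our aim is to determine $\inf_a\Gamma_i(a,\eps)$. The infimum is over all schedules, so our lower bounds hold even for a defender who knows $\K$.

\begin{rem}
Following \cite{Mao}, we call the attack \emph{cooperative} when $\eta>0$. The topology attack in \cite{Mao} may be large, but it is confined to links between monitored agents. Ours is small and may affect every link, so it also covers uncertainty in the weights. For $\eta=0$, equation \eqref{eq:sys} describes the deviation from any attack-free trajectory, and the network need not be at rest.
\end{rem}

\begin{rem}
Suppose that the sensors have unknown errors bounded by $\eps$. Then every $\eps$-stealthy attack is consistent with readings that are identically zero. Our lower bounds thus apply to any detector that has no false alarms.
\end{rem}

\subsection{Impact Exponents}
Define a directed graph $\G_\K$ on $\V\cup\{0\}$, where $0$ is an extra vertex that represents the attacker. A normal agent has an arc to each of its neighbors. A misbehaving agent has a single outgoing arc, which goes to $0$.

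Algorithm~1 maintains a set $\F$ of vertices whose exponents are fixed, together with lower bounds $b_i$. A \emph{route} is a directed walk $i_0,\dots,i_L$ in $\G_\K$ with $L\ge1$, $i_L\in\F$ and $i_0,\dots,i_{L-1}\notin\F$. Its \emph{slope} is $(b_{i_0}-\theta_{i_L})/L$.

\begin{center}
\fbox{\parbox{0.92\linewidth}{
\textbf{Algorithm 1: Impact Exponents}
\begin{enumerate}
\item Set $\F=\{0\}$ and $\theta_0=0$. Set $b_i=1$ for $i\in\M$ and $b_i=0$ otherwise.
\item While some route has positive slope, perform the following \emph{round}. Select a route $i_0,\dots,i_L$ of maximal slope $s$, breaking ties by a fixed rule. For $0\le q<L$, set $\theta_{i_q}=b_{i_0}-qs$ and $s_{i_q}=s$, and add $i_q$ to $\F$. Then, for every arc $i_q\to j$ with $q<L$, replace $b_j$ by $\max\{b_j,\theta_{i_q}-s\}$.
\item For each remaining $i\notin\F$, set $s_i=0$. Let $\theta_i$ be the largest $b_j$ over all $j\notin\F$, including $j=i$, from which a directed walk outside $\F$ leads to $i$.
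\end{enumerate}}}
\end{center}

A selected route is a shortest route between its endpoints, so it is a path and can be found by breadth-first search. There are at most $n$ rounds. We call agent $i$ \emph{steep} if $s_i>0$ and \emph{flat} otherwise. In the attacks below, a steep agent moves with amplitude $\eps^{\theta_i}$ on the time scale $\eps^{s_i/2}$. This requires a force of size $\eps^{\theta_i-s_i}$, which comes from a neighbor or from the attack signal.

\begin{lem}\label{lem:alg}
The output of Algorithm~1 has the following properties.
\begin{enumerate}
\item[(a)] $0\le s_i\le\theta_i\le1$ and $s_i\le1/2$. Moreover, $\theta_m=1$ for $m\in\M$ and $s_k=\theta_k$ for $k\in\K$.
\item[(b)] $\theta_j\ge\theta_i-s_i$ for every arc $i\to j$.
\item[(c)] Every steep $i$ has an arc $i\to j$ with $\theta_j=\theta_i-s_i$, where either $j=0$ or $s_j\ge s_i$.
\item[(d)] Suppose that $i$ is fixed in a round of slope $s$. Every route of length $L$ from $i$ to $j$, with $\F$ taken at the start of that round, satisfies $\theta_i\le\theta_j+Ls$.
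\end{enumerate}
\end{lem}
\begin{IEEEproof}
See Appendix B.
\end{IEEEproof}

For $f\ge1$, let $P(n,f)$ be the largest product of at most $f$ positive integers whose sum is at most $n$. We have $P(n,f)\le\min\{n^f,3^{n/3}\}$, and $P(3f,f)=3^f$.

\begin{prop}\label{prop:exp}
The exponents satisfy the following.
\begin{enumerate}
\item $\theta_i>0$ if and only if some path from $\M$ to $i$ contains no misbehaving agent other than $i$. If such a path has length $d$, then $\theta_i\ge2^{-d}$.
\item Let $\G$ be a tree rooted at the only monitored agent. Let $d_j$ be the distance from $j$ to the nearest misbehaving agent in the subtree rooted at $j$. With $d_j/(d_j+1)$ read as $1$ when there is no such agent,
\begin{equation}\label{eq:tree}
\theta_i=\prod_{j\text{ a proper ancestor of }i}\frac{d_j}{d_j+1}.
\end{equation}
\item If $|\K|\le f$, then every positive $\theta_i$ is at least $1/P(n,f)$. For every $n\ge2$ and $f\ge1$, equality occurs on a tree with one monitored agent.
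\end{enumerate}
\end{prop}
\begin{IEEEproof}
See Appendix C.
\end{IEEEproof}

\section{Stealthy Attack Strategies}
\subsection{Cooperative Attack}
Suppose that agent $j$ oscillates rapidly, in a way that is nearly uncorrelated with the schedule. Its neighbors then barely move. If the attacker corrupts the link $\{i,j\}$ in step with this oscillation, the product $\Delta_{ij}x_j$ has a nonzero local mean and acts as a control input of the normal agent $i$. The attacker can use this input to cancel the forces from the other neighbors of $i$, and to make $i$ oscillate in turn. Control thus passes from agent to agent, at decreasing amplitudes.

\begin{thm}\label{thm:att}
Let $\eta>0$ and let $\eps$ be sufficiently small.
\begin{enumerate}
\item For every schedule there is an $\eps$-stealthy attack with $\|x_i\|\ge c\,\eps^{\theta_i}$ for all $i\in\V$.
\item There is a randomized state-feedback attack that uses no information about the schedule and has the following property. For every schedule, with probability at least $1-\eps$, the attack is $\eps$-stealthy and $\|x_i\|\ge\eps^{\theta_i}/\log^C(1/\eps)$ for all $i\in\V$.
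\end{enumerate}
If the conclusions are required only for the steep agents, then no false initial data are needed.
\end{thm}
\begin{IEEEproof}
See Appendix D.
\end{IEEEproof}

By conditioning, the second statement applies to every secret random schedule that is independent of the attacker's random choices.

\subsection{Attack Without Weight Corruption}
On a tree with one monitored agent, the steep agents split into disjoint chains, and each chain ends in its own misbehaving agent. The attacker can then hide false initial data by feedback alone, as in the classical ZDA.

\begin{thm}\label{thm:tree}
Let $\G$ be a tree, let $|\M|=1$, and let $\eps$ be sufficiently small. There is a time-invariant linear state feedback $g$ such that the attack with $\Delta=0$, $x_i(0)=c\,\eps^{\theta_i}$ and $\dot x_i(0)=0$ is $\eps$-stealthy for every schedule.
\end{thm}
\begin{IEEEproof}
See Appendix E.
\end{IEEEproof}

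\section{Detectability of Stealthy Attacks}
Consider a normal agent $i$ that hardly moves. If the weight of a link $\{i,j\}$ is switched on a time scale $\ell$, a displacement of $j$ exerts a force on $i$ that varies on this scale. The force can be hidden only if some neighbor of $i$ moves on the same scale, and this takes a force that is larger by a factor of order $\ell^{-2}$. Repeating the argument leads to the attack signal, which is bounded. The defense makes this argument available on every link and at every relevant scale simultaneously.

Let $\mathbb S$ consist of $0$ and all slopes that Algorithm~1 selects on $\G$, over all disjoint pairs $(\M,\K)$. This finite subset of $[0,1/2]$ depends only on $\G$. Put $J=n|\mathbb S|$. Number the links $e=1,\dots,|\E|$, and let $w_e(t)=(-1)^{\lfloor2^et\rfloor}$.

Fix nominal weights $a^0_e\in(\underline a,\bar a)$. With these weights, the restriction of \eqref{eq:nom} to states with zero average position and velocity is Hurwitz, so it has a strict quadratic Lyapunov function. Fix $\rho>0$ so small that all weights within $J\rho$ of the nominal ones lie in $[\underline a,\bar a]$ and have this same strict Lyapunov function.

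\begin{center}
\fbox{\parbox{0.92\linewidth}{
\textbf{Defense Strategy Against Informed Attackers.} For a power of two $\Lambda$, use the time scales and weights
\begin{align}
\ell_{s,q}&=\Lambda^{q-n}\,2^{\lfloor(s/2)\log_2\eps\rfloor},\qquad s\in\mathbb S,\quad 0\le q\le n-1,\label{eq:scales}\\
a^\eps_e(t)&=a^0_e+\rho\sum_{s\in\mathbb S}\sum_{q=0}^{n-1}w_e(t/\ell_{s,q}).\label{eq:sched}
\end{align}}}
\end{center}

\begin{thm}\label{thm:def}
There are a power of two $\Lambda$ and constants $\eta_0,\eps_0,C>0$, all independent of $\M$, $\K$ and $T$, with the following property. Let $\eta\le\eta_0$, $0<\eps\le\eps_0$ and $U>0$. Consider any solution of \eqref{eq:sys} under the schedule $a^\eps$ with $\|\Delta_{ij}\|\le\eta$, $\|g_i\|\le U$ and $\|x_i\|\le U$ for all $i,j$. If $\|x_m\|\le\eps U$ for all $m\in\M$, then
\[
\|x_i\|\le C\eps^{\theta_i}U\qquad\text{for all }i\in\V.
\]
\end{thm}
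\begin{IEEEproof}
See Appendix F.
\end{IEEEproof}

\begin{rem}
The privacy condition of \cite{Mao} can be met by velocity outputs, which leave a common translation of all agents unobservable. If a single monitored agent reports its velocity and $\|\dot x_m\|\le\eps$, then $\|x_m-x_m(0)\|\le\eps T$. Theorem~\ref{thm:def} then applies to the translated solution $x_i-x_m(0)$. We do not claim that the exponents are sharp for such outputs.
\end{rem}

\section{Attack Detection Algorithm}
The defender preprograms the schedule \eqref{eq:sched} into the links and compares each monitored position with the threshold $\eps$. The bound of Theorem~\ref{thm:def} holds up to the end of the horizon, and $T\ge1$ is arbitrary. After the first time unit, and as long as the inputs and positions stay bounded by $U\ge1$, no agent can therefore exceed this bound before the alarm is raised. Our main result is that no schedule does better in order.

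\begin{thm}\label{thm:main}
Let $\M$ and $\K$ be disjoint. Suppose either that $0<\eta\le\eta_0$, or that $\eta=0$, $\G$ is a tree and $|\M|=1$. Then, for all sufficiently small $\eps$ and all $i\in\V$,
\[
c\,\eps^{\theta_i}\le\inf_a\Gamma_i(a,\eps)\le\Gamma_i(a^\eps,\eps)\le C\eps^{\theta_i}.
\]
The schedule $a^\eps$ does not depend on $\M$, $\K$ or $i$. It has period $1$, uses at most $(J+1)^{|\E|}$ weighted topologies, and has dwell time at least $c\,\eps^{1/4}$. Without attacks, it gives consensus at an exponential rate that is independent of $\eps$.
\end{thm}
\begin{IEEEproof}
See Appendix G.
\end{IEEEproof}

\begin{rem}
Theorem~\ref{thm:main} implies that the exponents do not depend on how Algorithm~1 breaks ties. It also quantifies a trade-off of the kind raised at the end of \cite{Mao}. To confine an agent with $\theta_i>0$ to a small radius $r$, an accuracy of order $r^{1/\theta_i}$ is necessary and sufficient, and $O(r^{-1/(4\theta_i)})$ switches per time unit are enough.
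\end{rem}

\section{Examples}
\subsection{Exponents and the Role of the Assumptions}
\begin{ex}[Cycle and Comb]
On the cycle $1,2,\dots,7$, let $\M=\{1\}$ and $\K=\{3\}$. The first round selects $1,2,3,0$, with slope $1/3$, and sets $b_7=2/3$. The second selects $7,6,5,4,3$, with slope $1/12$. Hence
\[
(\theta_1,\dots,\theta_7)=\big(1,\tfrac23,\tfrac13,\tfrac5{12},\tfrac12,\tfrac7{12},\tfrac23\big).
\]
Next take a path of $d$ normal agents, monitored at one end, and attach a misbehaving leaf to each of them. By \eqref{eq:tree}, the leaves have exponents $1/2,1/4,\dots,2^{-d}$. One sensor confines all $d$ misbehaving agents. However, confining the last one to a small radius $r$ requires an accuracy of order $r^{2^d}$ under every schedule, even when $\eta=0$.
\end{ex}

\begin{ex}[Dwell Time]\label{ex:dwell}
On the path $1,2,3$, let $\M=\{2\}$ and $\K=\{1,3\}$. Suppose that the weights are constant on $[t_0,t_0+\tau]\subseteq[0,T]$, with $\tau\le1$. Let $\chi(t)=c\tau^2\sin^2(\pi(t-t_0)/\tau)$ on this interval and $\chi=0$ elsewhere. For small $c$, the trajectory $(a_{23}\chi,\,0,\,-a_{12}\chi)$ solves \eqref{eq:sys} with $\Delta=0$ and $\|g_k\|\le1$. The output is zero and the impact is at least of order $\tau^2$. Since $\theta_1=1/2$, an order-optimal schedule must have $\tau=O(\eps^{1/4})$. The dwell time in Theorem~\ref{thm:main} therefore cannot be improved in general.
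\end{ex}

\begin{ex}[Weight Corruption]\label{ex:eta}
On the path $1,2,3,4$, let $\M=\{2,4\}$ and $\K=\{3\}$, so that $\theta_1=1/2$. Let $\eta=0$ and $1\in[\underline a,\bar a]$, and keep all weights equal to $1$. Then
\[
\ddot x_1+\dot x_1+x_1=x_2,\qquad x_1=(\ddot x_2+\dot x_2+2x_2)-(\ddot x_4+\dot x_4+x_4).
\]
By the first equation, $x_1$ is within $O(\eps)$ of a fixed two-dimensional space of functions. By the second, its integral against any fixed smooth function supported in $(0,T)$ is $O(\eps)$. Hence $\Gamma_1=O(\eps)$. An arbitrarily small fixed $\eta>0$ raises the optimal impact to the order $\eps^{1/2}$.
\end{ex}

\subsection{Comparison with Existing Works}
Table~\ref{tab} lists the closest results. The models differ, and our theorem does not contain them as special cases. In particular, the attacker in \cite{GWS} may forge every sensor, whereas we rely on an uncompromised monitored agent. We are not aware of earlier matching upper and lower bounds for the impact of stealthy attacks over all switching schedules.

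\begin{table}[h]
\caption{Guarantees Against Stealthy Attacks}\label{tab}
\centering
\begin{tabular}{l|l|l|l}
\hline
Reference & Dynamics & Attack & Result\\ \hline
\cite{SH,PBB,PDB,WLSS} & fixed & arbitrary signals & detectability from connectivity or linkings\\
\cite{NTM} & fixed & one attacked vertex & condition for bounded impact\\
\cite{T12,MAZ} & changed or switched & ZDA for the original dynamics & detectability conditions\\
\cite{Mao} & periodically switched & intermittent and cooperative ZDA & sufficient conditions for detection\\
\cite{GWS} & secret and random & sensor and actuator attacks & detection and identification\\
\cite{TIH} & known switching & sampled signals & design by rank-constrained optimization\\
This paper & public periodic weights & bounded signals, small $\eta>0$ & exact order of the optimal impact\\ \hline
\end{tabular}
\end{table}

\section{Conclusion}
We have found the exact order of the damage that a bounded cooperative attack can do to each agent under the best switching of positive link weights. A public periodic schedule attains it, and secrecy does not change the exponent against an attacker who measures the states.

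The results are asymptotic in $\eps$. The constants and the tolerance $\eta_0$ have not been optimized and may be very poor for large graphs. We have not determined the exponent for $\eta=0$ on general graphs, which can differ from $\theta_i$ by Example~\ref{ex:eta}. The cases in which only some links are controlled, or links may be turned off completely, also remain open.

\section*{Appendix A: Auxiliary Lemmas}
\begin{lem}[Hoeffding \cite{Hoeffding}]\label{lem:hoef}
If $\xi_q$ are independent uniform signs and $\sum_qc_q^2\le\sigma^2$, then $\Pr(|\sum_qc_q\xi_q|>u)\le2e^{-u^2/(2\sigma^2)}$ for all $u>0$.
\end{lem}

The next lemma is a form of Landau's inequality.

\begin{lem}\label{lem:landau}
If $\|x\|\le\delta\le F$ and $\|\ddot x+\dot x\|\le AF$, then $\|\dot x\|\le(4+A)\sqrt{\delta F}$.
\end{lem}
\begin{IEEEproof}
Assume $\delta>0$ and put $h=\sqrt{\delta/F}\le1$. Every $t$ lies in a subinterval of $[0,T]$ of length $h$. This subinterval contains a point $t'$ with $|\dot x(t')|\le2\delta/h$. Integrating $\ddot x+\dot x$ from $t'$ to $t$ gives $|\dot x(t)|\le2\delta/h+2\delta+AFh$.
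\end{IEEEproof}

The last lemma is standard backstepping \cite{KKK}.

\begin{lem}\label{lem:back}
Given $d\ge1$ and $0<c_-\le c_+$, there are a row vector $H$ and a constant $C$ with the following property. For all measurable $c_q(t)\in[c_-,c_+]$, every solution $z=(z_1,\dots,z_d)$ of
\[
\dot z_q=c_q(t)z_{q+1}+u_q\quad(1\le q\le d),\qquad z_{d+1}=Hz,
\]
satisfies $|z(t)|\le C(|z(0)|+\sup_{[0,t]}|u|)$ for all $t\ge0$.
\end{lem}
\begin{IEEEproof}
It suffices to find a positive definite quadratic form $V$ with $\dot V\le-|z|^2$ when $u=0$. For $d=1$, take $H=-1$. Suppose that $V'$ and $H'$ work for $z'=(z_1,\dots,z_{d-1})$. Put $\zeta=z_d-H'z'$ and $z_{d+1}=-\mu\zeta$. The derivative of $V'+\zeta^2/2$ is at most $-|z'|^2+C|z'||\zeta|+(C-\mu c_-)\zeta^2$, with $C$ independent of $\mu$. This is negative definite for large $\mu$, so a multiple of $V'+\zeta^2/2$ works.
\end{IEEEproof}

\section*{Appendix B: Proof of Lemma \ref{lem:alg}}
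We show by induction that $b\le\theta$ on $\F$ and that the selected slopes do not increase. Consider the start of a round with slope $s$ and selected route $i_0,\dots,i_L$. Put $h=\theta$ on $\F$. For $i\notin\F$, let $h_i\in[0,\infty]$ be the minimum of $\theta_j+L's$ over routes from $i$, where $j$ is the endpoint and $L'$ is the length. Then
\begin{equation}\label{eq:h}
h_i\le h_j+s\qquad\text{for every arc }i\to j\text{ with }i\notin\F.
\end{equation}
We have $b\le h$ outside $\F$ by the maximality of $s$, and on $\F$ by induction.

On the selected route, $h_{i_q}\le\theta_{i_L}+(L-q)s=b_{i_0}-qs$. Also $b_{i_0}\le h_{i_0}\le h_{i_q}+qs$ by \eqref{eq:h}. Hence $h_{i_q}=\theta_{i_q}$, which proves (d).

By \eqref{eq:h}, each value $\theta_{i_q}-s$ used to update $b_j$ is at most $h_j$. After the round we therefore still have $b\le h$, and $h=\theta$ on the enlarged set $\F$. Summing \eqref{eq:h} along any new route shows that its slope is at most $s$. This completes the induction.

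For (c), take $j$ to be the next vertex of the selected route that fixed $i$. It is either $0$ or an agent fixed in the same or an earlier round.

At termination, $\theta\ge b$ everywhere. This gives (b) for steep $i$, and $\theta_m\ge1$ on $\M$. Now let $i$ be flat and $i\to j$. If $j\notin\F$, then $\theta_j\ge\theta_i$ by Step 3. If $j\in\F$, then $\theta_j\ge\theta_i$ because no route has positive slope. This proves (b).

All values $b_i$ and $\theta_i$ lie in $[0,1]$ by construction, and $s_i\le\theta_i$ by (c). A route from $\M$ to $0$ has length at least $2$, so the first slope, and hence every slope, is at most $1/2$. Finally, (b) and (c) for the arc $k\to0$ give $s_k=\theta_k$.

\section*{Appendix C: Proof of Proposition \ref{prop:exp}}
\emph{1)} If $i$ is normal and steep, Lemma~\ref{lem:alg} gives an agent $j$ with $s_i\le s_j\le\theta_j=\theta_i-s_i$. Thus $s_i\le\theta_i/2$ for every normal $i$. By Lemma~\ref{lem:alg}(b), the exponent at worst halves along an arc that leaves a normal agent. Conversely, the algorithm passes positive values only along directed walks from $\M$.

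\emph{2)} We claim that the following holds after each round. The fixed agents form a subtree that contains the root. The unfixed agents with $b_i>0$ are exactly the unfixed children of fixed normal agents. Formula \eqref{eq:tree} gives $\theta_i$ for the fixed agents and $b_i$ for these children. Before the first round, the root is the only agent with $b_i>0$.

A route from such an agent $i$ stays in the subtree of $i$ until it ends. If it ends at the parent of $i$, its slope is negative. A selected route therefore descends to a nearest misbehaving agent and ends at $0$, with slope $s=b_i/(d_i+1)$. Its agent $i_q$ has $d_{i_q}=d_i-q$ and $\theta_{i_q}=(d_{i_q}+1)s$. Hence $\theta_{i_q}-s=\theta_{i_q}d_{i_q}/(d_{i_q}+1)$, which proves the claim.

At termination, an unfixed agent with $b_i>0$ has no misbehaving agent in its subtree, and Step 3 gives the value $b_i$ to this whole subtree. Proper descendants of misbehaving agents receive $0$. This proves \eqref{eq:tree}.

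\emph{3)} Put $t_0=1$. Suppose that $t_{q-1}$ is defined and some agent has an exponent in $(0,t_{q-1})$. A directed path from $\M$ to this agent contains, by Lemma~\ref{lem:alg}(b), a normal agent $i$ with $\theta_i\ge t_{q-1}>\theta_i-s_i$.

Following Lemma~\ref{lem:alg}(c) from $i$, we obtain a path of $n_q$ agents that ends at some $k\in\K$. Its slopes are nondecreasing and sum to $\theta_i$. Put $t_q=\theta_k=s_k$. Then $t_{q-1}/n_q\le t_q<t_{q-1}$.

Every normal agent $j$ of this path has $\theta_j-s_j\in[t_q,t_{q-1})$, and its misbehaving agent has exponent $t_q$. The paths for different $q$ are therefore disjoint. The process stops after at most $f$ steps, with $\sum_qn_q\le n$, and every positive exponent is then at least $1/\prod_qn_q$.

For equality, take optimal factors $n_q\ge2$. Form a path of normal agents from consecutive segments of $n_q-1$ agents, and monitor its first agent. Attach a misbehaving leaf to the last agent of each segment, and attach any remaining agents as normal leaves. In \eqref{eq:tree}, segment $q$ contributes the factor $1/n_q$ to the exponent of the last misbehaving leaf.

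\section*{Appendix D: Proof of Theorem \ref{thm:att}}
Let $N$ be an integer with $N_0\le N\le\lceil\log^2(1/\eps)\rceil$. Constants in this appendix do not depend on $N$. We first take $N_0\ge2$ large and then $\eps$ small. A positive power of $\eps$ times a fixed power of $N$ tends to zero with $\eps$, and we call such a quantity \emph{negligible}.

\subsubsection*{\textbf{Step 1: Amplitudes and time scales}}
Give the steep agents distinct ranks $\nu_i\in\{1,\dots,n\}$, so that larger slopes have smaller ranks. Fix $Q\ge0$ with $2Qs_i^2\ge6n+5$ for every steep $i$. Put $\gamma_0=\alpha_0=1$ and
\[
\gamma_i=\eps^{\theta_i}N^{Q\theta_i^2},\qquad\beta_i=\gamma_iN^{-n-1}\quad(i\in\V),\qquad\alpha_i=\gamma_iN^{-\nu_i}\quad(i\text{ steep}).
\]
For every steep $i$ we have $\alpha_iN^{-n}\le\beta_i\le\alpha_i/N$.

For a steep $k\in\K$, let $k^+=0$. For a steep normal $i$, let $i^+$ be the steep neighbor of smallest rank among those with exponent $\theta_i-s_i$. By Lemma~\ref{lem:alg}(c), it exists and $s_{i^+}\ge s_i$.

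If $i$ is steep and $l\ne i^+$ is either $i$ or a neighbor of $i$, then
\begin{equation}\label{eq:dom}
\beta_l\le\alpha_{i^+}/N,\qquad\text{and}\qquad\alpha_l\le\alpha_{i^+}/N\ \text{ if $l$ is steep}.
\end{equation}
Indeed, $\theta_l\ge\theta_{i^+}$. If this inequality is strict, the ratios $\beta_l/\alpha_{i^+}$ and $\alpha_l/\alpha_{i^+}$ are negligible. Otherwise $\gamma_l=\gamma_{i^+}$, and a steep $l$ has a larger rank than $i^+$.

For steep $i$, define
\[
\tau_i=\sqrt{N\alpha_i/\alpha_{i^+}},\qquad\kappa_i=R\tau_i,\qquad R=N^{2n+1}.
\]
Both times equal $\eps^{s_i/2}$ times a fixed power of $N$, so they are negligible. For a steep normal $i$ and $j=i^+$,
\begin{equation}\label{eq:ripple}
\frac{\kappa_j^2\alpha_j}{\beta_i}\le N^{6n+4}\frac{\gamma_j^2}{\gamma_i\gamma_{j^+}}=N^{6n+4}\,\eps^{s_j-s_i}\,N^{Q(2\theta_j^2-\theta_i^2-\theta_{j^+}^2)}\le\frac1N.
\end{equation}
For the last inequality, the expression is negligible if $s_j>s_i$. If $s_j=s_i$, then $2\theta_j^2-\theta_i^2-\theta_{j^+}^2=-2s_i^2$, and the choice of $Q$ applies.

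\subsubsection*{\textbf{Step 2: Reference signals}}
Put $r_j=0$ for flat $j$. For steep $j$, take signs $\xi_{j,q}\in\{\pm1\}$ and put
\[
r_j(t)=\alpha_j\,\xi_{j,\lfloor t/\tau_j\rfloor}\sin^2(\pi t/\tau_j).
\]
The derivative of $r_j$ is Lipschitz, and
\begin{equation}\label{eq:r}
|\dot r_j|\le\pi\tau_j\alpha_{j^+}/N,\qquad|\ddot r_j|\le2\pi^2\alpha_{j^+}/N.
\end{equation}
A \emph{frame} of $j$ is an interval $[t_0,t_0+\kappa_j]$, where $t_0\in[0,T]$ is a multiple of $\kappa_j$. We call the signs \emph{good} if
\begin{equation}\label{eq:good}
\Big|\int_0^1u^p\,(a_{ij}r_j)(t_0+\kappa_ju)\,du\Big|\le\beta_j,\qquad p=0,1,
\end{equation}
for every steep $j$, every $i\sim j$ and every frame of $j$.

Each integral is a linear combination of the $R$ signs of the frame, with coefficients at most $\bar a\alpha_j/R$ in modulus. Since $\beta_j\ge\alpha_jN^{-n}$, Lemma~\ref{lem:hoef} shows that independent uniform signs violate \eqref{eq:good} on a given frame with probability at most $4ne^{-N/(2\bar a^2)}$.

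For the first statement of the theorem, take $N=N_0$. This probability is then less than one, so an attacker who knows the schedule can choose good signs frame by frame.

For the second statement, take $N=\lceil\log^2(1/\eps)\rceil$ and draw all signs at random. There are at most $1/\eps$ frames in total, because $s_j\le1/2$. The signs are therefore good with probability at least $1-\eps$.

From now on we assume that the signs are good. The rest of the attack does not use the schedule.

\subsubsection*{\textbf{Step 3: Attack policy}}
Write $e_i=x_i-r_i$. All initial velocities are zero. Take $x_i(0)=0$ for steep $i$ and $x_i(0)=\beta_i$ for flat $i$. A flat misbehaving agent uses $g_k=0$, and a steep one uses
\begin{equation}\label{eq:g}
g_k=\ddot r_k+\dot x_k-2\beta_k^{-1/2}\dot e_k-\beta_k^{-1}e_k.
\end{equation}
Let $i$ be steep and normal, and let $j=i^+$. On the frame of $j$ that starts at $t_0$, put $u=(t-t_0)/\kappa_j$. Let $\Delta_{ij}(t)$ be $(c_0+c_1u)r_j(t)/\alpha_j^2$, clipped to $[-\eta,\eta]$. Without clipping,
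\[
\Delta_{ij}r_j=\phi(u):=(c_0+c_1u)\sin^4(\pi Ru).
\]
The coefficients $c_0,c_1$ are chosen at time $t_0$ so that
\begin{equation}\label{eq:dead}
\int_0^1\phi\,du=-\dot e_i(t_0)/\kappa_j,\qquad\int_0^1u\phi\,du=e_i(t_0)/\kappa_j^2.
\end{equation}
Acting alone on a double integrator, the force $\phi$ would bring the state $(e_i(t_0),\dot e_i(t_0))$ to zero at the end of the frame. As $R\to\infty$, the matrix of the linear system \eqref{eq:dead} tends to the invertible matrix $\frac38\left[\begin{smallmatrix}1&1/2\\1/2&1/3\end{smallmatrix}\right]$. With $E_i=|e_i|+\kappa_j|\dot e_i|$, we thus have
\begin{equation}\label{eq:coef}
|c_0|+|c_1|\le CE_i(t_0)/\kappa_j^2.
\end{equation}
The links $\{i,i^+\}$ are distinct, because $\theta_{i^+}<\theta_i$. No other link is corrupted. Between consecutive frame boundaries the closed loop is a linear differential equation with bounded coefficients and forcing, so its solution exists on $[0,T]$.

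\subsubsection*{\textbf{Step 4: Tracking}}
We claim that, for a constant $D\ge2$, the following bounds hold on $[0,T]$:
\begin{equation}\label{eq:boot}
|e_i|\le\beta_i\ \text{ and }\ |\dot x_i|\le\alpha_{i^+}/N\quad(i\text{ steep}),\qquad|x_i|\le D\beta_i\quad(i\text{ flat}).
\end{equation}
They hold strictly at $t=0$. By continuity, it suffices to assume them on an interval $[0,t_1]$ and to show that they hold strictly there. By \eqref{eq:dom} and \eqref{eq:boot}, for steep $i$ and $l$ as in \eqref{eq:dom},
\begin{equation}\label{eq:small}
|x_l|\le D\alpha_{i^+}/N\quad\text{on }[0,t_1].
\end{equation}

\emph{Flat agents.} No link at a flat agent $i$ is corrupted. Each neighbor $l$ has $\theta_l\ge\theta_i$, by Lemma~\ref{lem:alg}(b) if $i$ is normal, and because $\theta_i=0$ otherwise. Hence $\beta_l\le\beta_i$.

Let $I_i(t)=\sum_{l\sim i}\int_0^ta_{il}r_l$. By \eqref{eq:good}, the complete frames of a steep neighbor $l$ contribute at most $T\beta_l$. The last, incomplete frame contributes at most $\bar a\kappa_l\alpha_l\le\beta_l$. Thus $|I_i|\le n(T+1)\beta_i$.

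The variables $X_i=x_i/\beta_i$ and $Y_i=(\dot x_i-I_i)/\beta_i$ satisfy
\[
\dot X_i=Y_i+I_i/\beta_i,\qquad\dot Y_i=-Y_i-I_i/\beta_i+\sum_{l\sim i}a_{il}\,(e_l/\beta_i-X_i).
\]
Here $|e_l/\beta_i|$ is at most $1$ for steep $l$, and at most $|X_l|$ for flat $l$. Gronwall's inequality bounds all $|X_i|$ by a constant that depends only on $n$, $\bar a$ and $T$. We define $D$ to be twice this constant.

\emph{Steep misbehaving agents.} By \eqref{eq:sys}, \eqref{eq:g} and \eqref{eq:small},
\[
|\ddot e_k+2\beta_k^{-1/2}\dot e_k+\beta_k^{-1}e_k|\le C/N.
\]
The initial data are zero and the impulse response is $t\exp(-t/\sqrt{\beta_k})$. Therefore $|e_k|\le C\beta_k/N$ and $|\dot e_k|\le C\beta_k^{1/2}/N$. It also follows that $|g_k|\le C/N$.

\emph{Steep normal agents.} With $j=i^+$, equation \eqref{eq:sys} reads $\ddot e_i=\Delta_{ij}r_j+a_{ij}r_j+f_i$, where
\[
f_i=-\ddot r_i-\dot x_i+(a_{ij}+\Delta_{ij})(e_j-x_i)+\sum_{l\sim i,\ l\ne j}(a_{il}+\Delta_{il})(x_l-x_i).
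\]
By \eqref{eq:r}, \eqref{eq:boot} and \eqref{eq:small}, $|f_i|\le C\alpha_j/N$.

Consider a frame of $j$ inside $[0,t_1]$ on which no clipping occurs. By \eqref{eq:dead}, the final state $(e_i,\dot e_i)$ is the response from rest to the force $a_{ij}r_j+f_i$. This response depends only on the integrals of the force against $1$ and $u$. By \eqref{eq:good}, at the end of the frame
\begin{equation}\label{eq:end}
E_i\le C\kappa_j^2\alpha_j/N,
\end{equation}
with a constant that does not depend on the state at the start of the frame.

If \eqref{eq:end} holds at the start of a frame, then by \eqref{eq:coef} the unclipped value of $|\Delta_{ij}|$ is at most $C/N\le\eta$, so no clipping occurs. Since $E_i(0)=0$, induction gives \eqref{eq:end} at every frame boundary in $[0,t_1]$. Within frames, $|\ddot e_i|\le C\alpha_j$, and hence $E_i\le C\kappa_j^2\alpha_j$. Together with \eqref{eq:ripple}, this gives $|e_i|\le C\beta_i/N$ and $|\dot e_i|\le C\kappa_j\alpha_j$.

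For both kinds of steep agent, $|e_i|<\beta_i$ once $N_0$ is large. By \eqref{eq:r} and the bounds on $\dot e_i$, the ratio of $|\dot x_i|$ to $\alpha_{i^+}/N$ is bounded by a constant times a sum of negligible quantities. All bounds in \eqref{eq:boot} are therefore strict, and the claim follows.

\subsubsection*{\textbf{Step 5: Scaling}}
For $m\in\M$, \eqref{eq:boot} gives $\|x_m\|\le D\gamma_m=DN^Q\eps$. Every agent has $\|x_i\|\ge\beta_i$. For a flat agent this holds at $t=0$, and for a steep agent $|x_i(\tau_i/2)|\ge\alpha_i-\beta_i\ge\beta_i$.

Divide $x$ and $g$ by $DN^Q$, and keep $\Delta$. The result again solves \eqref{eq:sys}, and it is generated by the correspondingly rescaled feedback. It is $\eps$-stealthy, and
\[
\|x_i\|\ge\frac{\eps^{\theta_i}}{DN^{Q+n+1}}.
\]
The two choices of $N$ in Step 2 give the two statements. If the flat agents also start at zero, Step 4 and the lower bound for the steep agents remain valid.

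\section*{Appendix E: Proof of Theorem \ref{thm:tree}}
By Appendix C, the steep agents split into descending paths of constant slope, each ending at a misbehaving agent. Every child $j$ of a steep agent $i$ has $\theta_j=\theta_i-s_i$. The flat agents split into complete subtrees, on each of which $\theta$ is constant. We call these paths and the maximal flat subtrees \emph{blocks}.

Put $X_i=\eps^{-\theta_i}x_i$ and $W_i=\eps^{s_i/2-\theta_i}\dot x_i$. Let $Z<\infty$ be the maximum of all $\|X_i\|$ and $\|W_i\|$. In a steep block of slope $s$, use the time variable $t\eps^{-s/2}$. Then \eqref{eq:sys} becomes
\[
X_i'=W_i,\qquad W_i'=\sum_{j\text{ a child of }i}a_{ij}X_j+g_i+o(1)Z.
\]
The coefficient of $g_k$ is one because $s_k=\theta_k$. The last term collects the damping and the terms in $X_i$ and in the parent of $i$. Each of them carries a positive power of $\eps$, so the factor $o(1)$ is uniform in the schedule.

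The block is thus a chain as in Lemma~\ref{lem:back}, with gains equal to $1$ or lying in $[\underline a,\bar a]$. Its disturbances are the terms $o(1)Z$ and the terms from children outside the block. Let its misbehaving agent apply the feedback of that lemma.

In a flat block, put $g=0$. The parent of the block, if there is one, has a strictly larger exponent and so contributes only $o(1)Z$. Gronwall's inequality on $[0,T]$ bounds the state of this block.

Take $X_i(0)=c$ and $W_i(0)=0$. For every block, the supremum of the state is at most a constant times the sum of $c$, $o(1)Z$ and the suprema for the blocks directly below it. Induction from the leaves gives $Z\le C(c+o(1)Z)$, with $C$ independent of $c$. Hence $Z\le2Cc$ for small $\eps$. Since $\|x_m\|\le\eps Z$ and $\|g_k\|\le CZ$, the attack is $\eps$-stealthy when $c$ is small.

\section*{Appendix F: Proof of Theorem \ref{thm:def}}
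By linearity, assume $U=1$. Put $\delta_i=\|x_i\|$ and $\delta_0=1$. Let $F_i$ be the maximum of $\delta_i$ and of $\delta_j$ over all arcs $i\to j$. In particular, $F_k=1$ for $k\in\K$. Write $\tilde a=a^\eps+\Delta$. By \eqref{eq:sys}, every agent satisfies $\|\ddot x_i+\dot x_i\|\le CF_i$, so Lemma~\ref{lem:landau} gives
\begin{equation}\label{eq:vel}
\|\dot x_i\|\le C\sqrt{\delta_iF_i}.
\end{equation}

\subsubsection*{\textbf{Step 1: Isolating one link and one scale}}
The functions $1,w_1,\dots,w_{|\E|}$ are linearly independent in $L^2(0,1)$. Hence there are smooth functions $\psi_e$, compactly supported in $(0,1)$, with
\[
\int\psi_e=0,\qquad\int\psi_ew_{e'}=\mathbf 1_{\{e=e'\}}.
\]
Let $B$ bound all $\psi_e$ and their first two derivatives. Put $\eta_0=\rho/(4nB)$, and let $\Lambda\ge\max\{2^{|\E|},4nJB\}$. For small $\eps$, any two of the $J$ scales \eqref{eq:scales} differ by a factor that is a power of two and at least $\Lambda$.

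Fix a scale $\ell$, a link $e$ and an integer $p\ge0$. Let $\psi(t)=\ell^{-1}\psi_e(t/\ell-p)$, which is supported in the cell $(p\ell,(p+1)\ell)$. For a larger scale $\ell'$, the function $w_{e'}(t/\ell')$ is constant on this cell, so its integral against $\psi$ is zero. For a smaller scale $\ell'$, it has a primitive bounded by $\ell'$, and integration by parts bounds the integral by $B\ell'/\ell\le B/\Lambda$. Thus, for every link $e'$,
\begin{equation}\label{eq:probe}
\Big|\int\psi\,\tilde a_{e'}\,dt-\rho\,\mathbf 1_{\{e=e'\}}\Big|\le\frac{\rho JB}{\Lambda}+\eta B\le\frac{\rho}{2n}.
\end{equation}

\subsubsection*{\textbf{Step 2: A local alternative}}
We claim that there is $C_1\ge1$, independent of $\Lambda$, such that for every normal $i$ and every scale $\ell$, at least one of the following holds:
\begin{align}
&F_i\le C_1\delta_i/\ell^2;\label{eq:alt1}\\
&\text{some }j\sim i\text{ has }\ \delta_j\ge F_i/C_1\ \text{ and }\ F_j\ge F_i/(C_1\ell^2).\label{eq:alt2}
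\end{align}
Since $\ell\le1$, we may assume $F_i>\delta_i$. Choose $j^*\sim i$ and $t^*$ with $|x_{j^*}(t^*)|=F_i$. Choose a cell of scale $\ell$ inside $[0,T]$, all of whose points are within $2\ell$ of $t^*$. Take $\psi$ for this cell and the link $\{i,j^*\}$, and integrate against $\psi$ the identity
\[
\ddot x_i+\dot x_i+\sum_{j\sim i}\tilde a_{ij}x_i=\sum_{j\sim i}\tilde a_{ij}x_j(t^*)+\sum_{j\sim i}\tilde a_{ij}\big(x_j-x_j(t^*)\big).
\]
After integration by parts, the left side contributes at most $C\delta_i/\ell^2$ in modulus. By \eqref{eq:probe}, the first sum on the right contributes at least $\rho F_i/2$ in modulus. On the cell, $|x_j-x_j(t^*)|\le2\min\{\delta_j,\ell\|\dot x_j\|\}$. Using \eqref{eq:vel}, we obtain
\[
F_i\le C\delta_i/\ell^2+C\max_{j\sim i}\min\big\{\delta_j,\ \ell\sqrt{\delta_jF_j}\big\}.
\]
One of the two terms on the right is at least $F_i/2$. The first case gives \eqref{eq:alt1}. The second gives \eqref{eq:alt2}, because $\delta_j\le F_i$. We now fix $\Lambda$, requiring also that $\Lambda>C_1$.

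\subsubsection*{\textbf{Step 3: Following the force to the attacker}}
Let $s\in\mathbb S$ and $i\in\V$. We claim that either
\begin{equation}\label{eq:c1}
F_i\le C\eps^{-s}\delta_i,
\end{equation}
or there is a directed path $i=j_0,j_1,\dots,j_L=0$ in $\G_\K$ with
\begin{equation}\label{eq:c2}
F_i\le C_1\eps^{(q-1)s}\delta_{j_q},\qquad1\le q\le L.
\end{equation}
For $i\in\K$, take the path $i,0$. Now let $i$ be normal, and put $\lambda_q=\ell_{s,q}^2$. By \eqref{eq:scales},
\[
\lambda_0\ge\Lambda^{-2n}\eps^s/4,\qquad C_1\lambda_q<\eps^s\le1,\qquad\lambda_{q+1}>C_1^2\lambda_q.
\]
If \eqref{eq:alt1} holds for $i$ at the scale $\ell_{s,0}$, we have \eqref{eq:c1}. Otherwise we build the path inductively.

Suppose that $j_q$ is normal and \eqref{eq:alt1} fails for $j_q$ at the scale $\ell_{s,q}$. Then $F_{j_q}>0$, and \eqref{eq:alt2} gives a neighbor $j_{q+1}$ with
\[
\delta_{j_{q+1}}\ge F_{j_q}/C_1,\qquad F_{j_{q+1}}\ge F_{j_q}/(C_1\lambda_q)>\eps^{-s}F_{j_q}.
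\]
The values of $F$ increase strictly, so the agents are distinct and $q+1\le n-1$. Since $\delta_{j_{q+1}}\le F_{j_q}$, we also have
\[
F_{j_{q+1}}>C_1F_{j_q}/\lambda_{q+1}\ge C_1\delta_{j_{q+1}}/\lambda_{q+1}.
\]
Thus \eqref{eq:alt1} fails for $j_{q+1}$ at the next scale. The construction can therefore stop only at a misbehaving agent $j_{L-1}$. We append $j_L=0$, for which $\delta_0=F_{j_{L-1}}$. Multiplying the inequalities along the path gives \eqref{eq:c2}.

\subsubsection*{\textbf{Step 4: Induction along Algorithm 1}}
We show that, before and after every round,
\begin{equation}\label{eq:inv}
\delta_j\le C\eps^{\theta_j}\quad(j\in\F),\qquad\delta_j\le C\eps^{b_j}\quad(j\in\V).
\end{equation}
Initially this is the hypothesis of the theorem.

Consider a round of slope $s$ and an agent $i$ that it fixes. Suppose that $\delta_i\le C\eps^{\theta_i}$, which is true for the first agent of the selected route by \eqref{eq:inv}. Apply Step 3 with this $s$. In the case \eqref{eq:c1}, we have $F_i\le C\eps^{\theta_i-s}$. In the case \eqref{eq:c2}, let $j_q$ be the first vertex of the path that is in $\F$ at the start of the round. Then $j_0,\dots,j_q$ is a route, and Lemma~\ref{lem:alg}(d) gives
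\[
F_i\le C\eps^{\theta_{j_q}+(q-1)s}\le C\eps^{\theta_i-s}.
\]
In both cases, $\delta_j\le C\eps^{\theta_i-s}$ for every arc $i\to j$. This is the required bound for the next agent of the selected route and for every updated $b_j$. Hence \eqref{eq:inv} is preserved.

It remains to treat the flat agents. At termination, fix $l\notin\F$. Let $i$ be reachable from $l$ by a directed walk outside $\F$, and suppose that $\delta_i\le C\eps^{b_l}$, which is true for $i=l$. Apply Step 3 with $s=0$. Either $F_i\le C\delta_i$, or $F_i\le C_1\delta_j$ for the endpoint $j\in\F$ of a route from $i$. In the latter case $\theta_j\ge b_l$, because no route from $l$ has positive slope. So $F_i\le C\eps^{b_l}$ in both cases, and the bound passes along every arc that leaves $i$. By the definition of the flat exponents, $\delta_i\le C\eps^{\theta_i}$ for every flat $i$.

The number of steps in these inductions is bounded in terms of $n$, and no constant depends on $T$, $\M$ or $\K$. This proves the theorem.

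\section*{Appendix G: Proof of Theorem \ref{thm:main}}
The lower bound is Theorem~\ref{thm:att} for $\eta>0$, and Theorem~\ref{thm:tree} for $\eta=0$. By Gronwall's inequality, every attack allowed by Assumption~\ref{asm:att} satisfies $\|x_i\|\le U$ for some $U\ge1$ that depends only on $n$, $\bar a$, $\eta_0$ and $T$. Theorem~\ref{thm:def} then gives the upper bound.

The scales \eqref{eq:scales} are negative powers of two, so $a^\eps$ has period $1$. Each weight takes at most $J+1$ values. All switches occur at multiples of $2^{-|\E|}\min_{s,q}\ell_{s,q}$, which is at least $c\,\eps^{1/4}$ because $\mathbb S\subseteq[0,1/2]$.

Finally, without attacks the average velocity decays as $e^{-t}$. The deviations from the average position and velocity decay at a fixed exponential rate, by the common Lyapunov function used in the choice of $\rho$.

\end{document}
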